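# Canonical correlation coefficients of high-dimensional Gaussian vectors: partially observed spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x$ and $\mathbf y$ be jointly Gaussian vectors whose dimensions are proportional to the sample size $n$, with finitely many nonzero canonical correlation coefficients. The squared sample coefficients below the outliers are known to stick to those of a null model. We ask which of these sticking eigenvalues can tell the two models apart. For an arbitrary set $S$ of indices, we find the asymptotic power envelope of the tests that use only the eigenvalues indexed by $S$, and the corresponding total variation distance. Both are given by the least Dirichlet energy of a function with prescribed values on a set of arcs determined by $S$. It follows that the $o(n)$ largest sticking eigenvalues can be coupled to coincide exactly with null eigenvalues. In contrast, any $L\gg\log n$ well spread eigenvalues are as powerful as all of them together, and we determine the transition at $L\sim\kappa\log n$. Finally, a coefficient $r$ above the threshold $r_*$ acts on the sticking eigenvalues like the coefficient $r_*^2/r$ with the opposite sign, so that the two can cancel.

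*Keywords:* canonical correlation analysis, Jacobi ensemble, eigenvalue sticking, power envelope, balayage.

## 1. Introduction

Canonical correlation analysis (CCA), introduced by Hotelling [15], describes the linear dependence between $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ through the eigenvalues $r_1\ge r_2\ge\cdots$ of $\Sigma_{yy}^{-1}\Sigma_{yx}\Sigma_{xx}^{-1}\Sigma_{xy}$. We take $n$ independent observations of a centered Gaussian pair $(\mathbf x,\mathbf y)$, and denote by $\lambda_1\ge\cdots\ge\lambda_q$ the eigenvalues of the sample matrix $S_{yy}^{-1}S_{yx}S_{xx}^{-1}S_{xy}$.

When $p,q,n$ are proportional and $\Sigma_{xy}=0$, the limiting spectral distribution is due to Wachter [22] and the Tracy–Widom law to Johnstone [17]. Bao, Hu, Pan and Zhou [2] treated $\Sigma_{xy}$ of finite rank. They showed that each $r_a$ above a threshold produces an outlier, and that any fixed number of the following eigenvalues can be coupled to within $n^{-1+\varepsilon}$ of null eigenvalues. Ma and Yang [19] extended this sticking estimate to non-Gaussian data and into the bulk. Bykhovskaya and Gorin [9] found the limiting angles of the canonical variables.

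Sticking suggests that coefficients below the threshold are invisible. However, Johnstone and Onatski [18] computed the likelihood ratio of the whole spectrum for one such coefficient, and found a nontrivial power envelope. For covariance matrices, see also Onatski, Moreira and Hallin [21] and Dobriban [11]. These works leave open where in the list $\lambda_1,\dots,\lambda_q$ the information lies. In this paper we determine how much of it each sublist contains.

**Assumption 1.1 (On the dimensions).** We have $p/n\to y_1$ and $q/n\to y_2$, where $y_1>y_2>0$ and $y_1+y_2<1$.

**Assumption 1.2 (On the population coefficients).** The rank $k$ of $\Sigma_{xy}$ and the numbers $r_1,\dots,r_k$ are fixed, and for some $0\le k_0\le k$,
$$1>r_1\ge\dots\ge r_{k_0}>r_*>r_{k_0+1}\ge\dots\ge r_k>0,\qquad r_*:=\sqrt{\frac{y_1y_2}{(1-y_1)(1-y_2)}}.$$

Put $N=q-k_0$. The *sticking eigenvalues* are $\xi_i=\lambda_{k_0+i}$, $1\le i\le N$, and $\mathbb P$ denotes the law of $\xi=(\xi_1,\dots,\xi_N)$. We use the notation
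$$c_1=\frac{p-k_0}{n-2k_0},\quad c_2=\frac{N}{n-2k_0},\quad \varpi=c_1c_2,\quad\vartheta=(1-c_1)(1-c_2),\quad r_c=\sqrt{\varpi/\vartheta},$$
$$h_j(w)=c_j+(1-c_j)w,\qquad \gamma(w)=\frac{h_1(w)h_2(w)}{w},\qquad d_\pm=\gamma(\pm r_c).$$
Note that $r_c\to r_*$ and $\gamma(w)=\gamma(r_c^2/w)$.

### 1.1. The null case: Jacobi ensemble

We compare $\mathbb P$ with the law $\mathbb Q$ of the null eigenvalues for the parameters $(p-k_0,\,q-k_0,\,n-2k_0)$. In the absence of outliers, these are the original parameters. By [20], $\mathbb Q$ has density proportional to
$$\prod_{i<j}(\xi_i-\xi_j)\prod_ie^{-V(\xi_i)},\qquad V(x)=-\tfrac{p-q-1}2\log x-\tfrac{n-p-q-1}2\log(1-x),\tag{1.1}$$
on $1>\xi_1>\dots>\xi_N>0$. The Wachter density is
$$\rho(x)=\frac{\sqrt{(d_+-x)(x-d_-)}}{2\pi c_2\,x(1-x)},\qquad d_-\le x\le d_+.$$
We parametrize its support by
$$x(\theta)=\gamma(r_ce^{\mathrm i\theta})=\tfrac12(d_++d_-)+2\sqrt{\vartheta\varpi}\cos\theta,\qquad 0\le\theta\le\pi.$$
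Let $I_i$ be the interval of those $\theta$ for which $N\int_{x(\theta)}^{d_+}\rho\in[i-1,i]$. Let $\theta_i\in I_i$ correspond to the value $i-\frac12$, and put $x_i=x(\theta_i)$.

**Theorem 1.3 (Rigidity; Yang [23, Theorem 2.5]).** For any fixed $\varepsilon,D>0$, with $\mathbb Q$-probability $1-O(n^{-D})$,
$$|\xi_i-x_i|\le n^{-2/3+\varepsilon}\min(i,N+1-i)^{-1/3}\quad\text{for all }i.\tag{1.2}$$

### 1.2. Finite rank case

Set
$$t_a=\min\Big(\frac{r_a}{r_*},\frac{r_*}{r_a}\Big),\qquad \gamma_a=\gamma(t_ar_c),\qquad e_a=\begin{cases}-1,&a\le k_0,\\+1,&a>k_0.\end{cases}$$
Then $\gamma_a=\gamma(r_a)+o(1)$, and we can fix $\delta_0>0$ with $\min_a\gamma_a>d_++3\delta_0$ for large $n$. From [2] we use the almost sure limits
$$\lambda_a-\gamma_a\to0\quad(a\le k_0),\qquad \lambda_{k_0+1}-d_+\to0.\tag{1.3}$$

For a Lipschitz function $f$, let $\mathbb Q^f$ be the probability measure whose $\mathbb Q$-density is proportional to $\exp\sum_if(\xi_i)$. Our first result identifies $\mathbb P$ in total variation.

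**Theorem 1.4 (Law of the sticking eigenvalues).** Suppose that Assumptions 1.1 and 1.2 hold, and let
$$f(x)=-\frac12\sum_{a=1}^ke_a\log\big(\gamma_a-\min(x,d_++\delta_0)\big).$$
Then $d_{\rm TV}(\mathbb P,\mathbb Q^f)\to0$. The same holds, in probability, for the conditional law of $\xi$ given the outliers.

For the main result, we need the *phase function*
$$\psi(\theta)=\sum_{a=1}^ke_a\arctan\frac{t_a\sin\theta}{1-t_a\cos\theta}=\sum_{l\ge1}\psi_l\sin l\theta,\qquad\psi_l=\frac1l\sum_ae_at_a^l.$$
The *energy* of $g=\sum_lg_l\sin l\theta$ is $\mathcal E(g)=\frac12\sum_l l\,g_l^2$. For $S\subset\{1,\dots,N\}$, define
$$E_S=\bigcup_{i\in S}I_i,\qquad \sigma_S^2=\min\{\mathcal E(g):\ g=\psi\text{ a.e. on }E_S\}.\tag{1.4}$$
Let $\mathbb P_S$ and $\mathbb Q_S$ be the two laws of $\xi_S=(\xi_i)_{i\in S}$. Let $\beta_S(\alpha)$ be the largest power of a level $\alpha$ test of $\mathbb Q_S$ against $\mathbb P_S$, and let $\Phi$ be the standard normal distribution function.

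**Theorem 1.5 (Subsets of the sticking eigenvalues).** Suppose that Assumptions 1.1 and 1.2 hold, and fix $\alpha\in(0,1)$. Uniformly over all nonempty $S\subset\{1,\dots,N\}$,
$$\beta_S(\alpha)=\Phi\big(\Phi^{-1}(\alpha)+\sigma_S\big)+o(1),\qquad d_{\rm TV}(\mathbb P_S,\mathbb Q_S)=2\Phi(\sigma_S/2)-1+o(1).$$
This power is attained, up to $o(1)$, by rejecting for large values of a linear function of $\xi_S$.

**Remark 1.6.** When $k=1$, $k_0=0$ and $S$ contains every index, we get $\sigma_S^2=-\frac12\log(1-t_1^2)$, which is the envelope of [18]. To our knowledge, the power envelope of a general subset has not been found before in any spiked model. We do not treat $r_a=r_*$ or non-Gaussian data, and we give no rate for the $o(1)$ terms.

**Remark 1.7.** The function $\psi$ describes a displacement of $\xi_i$ by $\psi(\theta_i)/(\pi N\rho(x_i))$. In the bulk this is of order $1/n$, whereas single eigenvalues of such ensembles fluctuate on the scale $\sqrt{\log n}/n$ (cf. [14]). Formula (1.4) is the least cost of displacing the observed eigenvalues when the others may move freely.

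Functions of finite energy form a Hilbert space with inner product $\mathcal E(\cdot,\cdot)$. The kernel
$$K(\theta,\theta')=\log\left|\frac{\sin\frac12(\theta+\theta')}{\sin\frac12(\theta-\theta')}\right|=2\sum_{l\ge1}\frac{\sin l\theta\,\sin l\theta'}{l}$$
satisfies $\mathcal E(K\mu,g)=\int_0^\pi g\mu$. The minimizer $g_S$ in (1.4) is therefore the projection of $\psi$ onto the closure of $\{K\mu:\mu\in L^2(E_S)\}$. Hence
$$\sigma_S^2=\mathcal E(g_S,\psi)=\sup_{\mu\in L^2(E_S)}\Big\{2\int\psi\mu-\int\mu\,K\mu\Big\}.\tag{1.5}$$

### 1.3. Organization and notations

Section 2 gives three applications, and Section 3 collects preliminaries. Theorems 1.4 and 1.5 are proved in Sections 4 and 5 from four lemmas, which are proved in Sections 6 and 7. The Appendix contains a spacing estimate.

The letters $c,C$ denote positive constants, and $n$ is always large. We write $\|g\|_{\mathcal E}=\mathcal E(g)^{1/2}$ and
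$$\hat\nu=\sum_i\delta_{\xi_i},\qquad\nu=\hat\nu-N\rho\,dx,\qquad Dv(x,y)=\frac{v(x)-v(y)}{x-y}.$$
Functions and measures on $[0,\pi]$ are extended to be odd and $2\pi$-periodic, unless they are called even.

## 2. Applications

Assumptions 1.1 and 1.2 are in force throughout.

### 2.1. Application 1: Exact sticking of the leading eigenvalues

**Theorem 2.1.** Let $S=\{1,\dots,m\}$ with $m<N$, and write $E_S=[0,\theta_*]$. Then
$$\sigma_S^2=\sum_{l\text{ odd}}\frac1l\Big(\sum_ae_a\big(\varrho(t_a)^l-\varrho(0)^l\big)\Big)^2,\qquad\varrho(t)=\tan\Big(\frac12\arctan\Big(\frac{1+t}{1-t}\tan\frac{\theta_*}2\Big)\Big).\tag{2.1}$$
If $m=o(n)$, there is a coupling with $\mathring\xi\sim\mathbb Q$ under which
$$\Pr\big(\lambda_{k_0+i}=\mathring\xi_i\text{ for all }i\le m\big)\to1.$$
If $\psi\not\equiv0$, the condition $m=o(n)$ is also necessary.

*Proof.* Substitute $\tan(\theta/2)=\tan(\theta_*/2)\cos\varphi$ with $0\le\varphi\le\pi/2$. Then
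$$K=\log\Big|\frac{\cos\varphi+\cos\varphi'}{\cos\varphi-\cos\varphi'}\Big|=4\sum_{l\text{ odd}}\frac{\cos l\varphi\cos l\varphi'}l.$$
Moreover,
$$\arctan\frac{t\sin\theta}{1-t\cos\theta}=\arctan\Big(\frac{1+t}{1-t}\tan\frac\theta2\Big)-\frac\theta2=2\sum_{l\text{ odd}}(-1)^{\frac{l-1}2}\frac{\varrho(t)^l-\varrho(0)^l}{l}\cos l\varphi.$$
The functions $\cos l\varphi$ with $l$ odd form an orthogonal basis of $L^2(0,\pi/2)$. Maximizing (1.5) coefficient by coefficient gives (2.1).

If $m=o(n)$, then $\theta_*\to0$ and so $\sigma_S\to0$. A maximal coupling then has the stated property, by Theorem 1.5. Otherwise $E_S$ contains a fixed interval along a subsequence. A nonzero analytic function $\psi$ cannot vanish there, so $\sigma_S$ stays away from zero. ∎

For small $\theta_*\asymp(m/n)^{1/3}$, formula (2.1) gives $\sigma_S=\frac12\theta_*\big|\sum_ae_at_a/(1-t_a)\big|+O(\theta_*^3)$.

### 2.2. Application 2: Testing with $\log n$ eigenvalues

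**Theorem 2.2.** Fix $\kappa>0$.

(i) If $|S|=o(\log n)$, then $\sigma_S\to0$.

(ii) Let $S$ consist of the indices of the intervals $I_i$ containing the angles $\pi j/(\kappa\log n)$, $1\le j\le\kappa\log n$. Then
$$\sigma_S^2\to\frac12\sum_{l\ge1}\frac{\kappa}{\kappa+l}\,l\psi_l^2.$$

(iii) The best choice of $\kappa\log n$ eigenvalues satisfies
$$\max_{|S|\le\kappa\log n}\sigma_S^2\to\inf_g\big\{\mathcal E(g)+\kappa\|\psi-g\|_\infty^2\big\},$$
where $g$ ranges over sine polynomials.

(iv) If the longest run of consecutive indices outside $S$ has length $o(n/\log n)$, then $\sigma_S^2\to\mathcal E(\psi)$.

For example, $(\log n)^2$ equally spaced indices attain the power of the entire vector $\xi$, while the leading $n/\log n$ indices give only trivial power. The limit in (ii) is an instance of the homogenization effect of Cioranescu and Murat [10].

*Proof.* *Upper bound.* Suppose that $|S|=O(\log n)$. By Dirichlet's principle, the energy of a function is at most $\frac1\pi\int|\nabla G|^2$ for any extension $G$ to the upper half disc that vanishes on the diameter. Equality holds for the harmonic extension.

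Extend $\psi$ and a sine polynomial $g$ harmonically. Let $\chi_i$ equal $1$ within distance $|I_i|$ of $e^{\mathrm i\theta_i}$, vanish beyond distance $1/\log n$, and be affine in the logarithm of the distance in between. Then
$$\frac1\pi\int|\nabla\chi_i|^2\le\frac1{\log\big(1/(|I_i|\log n)\big)}.$$
This is $(1+o(1))/\log n$ for $\theta_i$ in compact subsets of $(0,\pi)$. It is always $O(1/\log n)$, since $|I_i|\le Cn^{-1/3}$.

Take $G=g+(\psi-g)\max_{i\in S}\chi_i$, which equals $\psi$ on $E_S$. The support of $\max_i\chi_i$ has area $o(1)$, and its squared gradient is at most $\sum_i|\nabla\chi_i|^2$. Since $\psi-g$ vanishes at $0$ and $\pi$, we obtain
$$\sigma_S^2\le\mathcal E(g)+\frac1{\log n}\sum_{i\in S}(\psi-g)^2(\theta_i)+o(1).\tag{2.2}$$

*Lower bound.* Let $\omega$ be positive and continuous on $[0,\pi]$, and let $\mu$ be smooth with compact support in $(0,\pi)$. Suppose that, near this support, the angles $\theta_i$, $i\in S$, are the solutions of $\log n\int_0^\theta\omega\in\mathbb Z$, up to errors $o(1/\log n)$. In (1.5), use the density
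$$\frac1{\log n}\sum_{i\in S}\frac{\mu(\theta_i)}{\omega(\theta_i)}\frac{\mathbf 1_{I_i}}{|I_i|}.$$
The average of $K$ over $I_i\times I_i$ is $\log n+O(1)$, and the off-diagonal terms form a Riemann sum. Hence
$$\liminf\sigma_S^2\ge2\int\psi\mu-\int\mu\,K\mu-\int\mu^2/\omega.\tag{2.3}$$

*Conclusion.* Part (i) is (2.2) with $g=0$. For (ii), take $\omega=\kappa/\pi$ and optimize each Fourier coefficient in (2.2) and (2.3). Both give the stated sum. For (iv), apply the same lower bound to a subset of $S$, let $\kappa\to\infty$, and use $\sigma_S^2\le\mathcal E(\psi)$.

The upper bound in (iii) follows from (2.2). By Fenchel duality, the infimum in (iii) equals
$$\sup_\mu\Big\{2\int\psi\mu-\int\mu\,K\mu-\|\mu\|_1^2/\kappa\Big\}.$$
By mollification and truncation, it suffices to consider smooth compactly supported $\mu$. Now use (2.3) with $\omega$ of mass $\kappa$ proportional to $|\mu|+\delta$, and let $\delta\to0$. ∎

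### 2.3. Application 3: Coefficients that cancel

The estimator of $r_a$ in [2, Section 2.3] is the larger root of $\gamma(r)=\lambda_a$. The smaller root, which tends to $r_*^2/r_a$, is discarded there. Theorem 1.4 shows that the sticking eigenvalues respond to this smaller root, with a negative sign.

**Theorem 2.3.** For $S=\{1,\dots,N\}$ we have $\sigma_S^2=-\frac12\sum_{a,b}e_ae_b\log(1-t_at_b)$. Consequently, $d_{\rm TV}(\mathbb P,\mathbb Q)\to0$ if and only if $k=2k_0$ and $r_a\,r_{k+1-a}=r_*^2$ for all $a\le k_0$.

*Proof.* Here $\sigma_S^2=\mathcal E(\psi)$, and summing the series gives the formula. It vanishes exactly when $\sum_ae_at_a^l=0$ for all $l$. This means that the multisets $\{t_a\}_{a\le k_0}$ and $\{t_a\}_{a>k_0}$ coincide. ∎

## 3. Preliminaries

**The Wachter law.** The Stieltjes transform of $\rho$ is (see [2, Section 3])
$$s(z)=\int\frac{\rho(x)\,dx}{x-z}=\frac{z-c_1-c_2-\sqrt{(z-d_-)(z-d_+)}}{2c_2z(z-1)}-\frac1z.$$
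For $z=\gamma(w)$ with $w>r_c$, the square root equals $\vartheta w-\varpi/w$. Thus
$$s(z)=-\frac{(1-c_2)w}{h_2(w)(\vartheta w-\varpi)},\qquad z+\frac1{s(z)}=h_1(r_c^2/w).\tag{3.1}$$
Put $V_0=V-\frac12\log(x(1-x))$. The boundary values of $s$ give, for $x\in(d_-,d_+)$ and $v\in C^1$,
$$N\,\mathrm{p.v.}\!\int\frac{\rho(y)\,dy}{x-y}=V_0'(x),\qquad\frac{N^2}2\iint Dv\,\rho\rho=N\int V_0'v\rho.\tag{3.2}$$
On the event (1.2) we have $\sup_x|\nu((x,1))|\le n^{2\varepsilon}$. Integration by parts then yields
$$\Big|\int G\,d\nu\Big|\le n^{2\varepsilon}\|G'\|_1,\qquad\Big|\iint G\,d\nu\,d\nu\Big|\le n^{4\varepsilon}\|\partial_x\partial_yG\|_1.\tag{3.3}$$

**Convexity.** The Hessian of minus the logarithm of (1.1) is the form
$$\mathcal H_\xi(b)=\sum_{i<j}\frac{(b_i-b_j)^2}{(\xi_i-\xi_j)^2}+\sum_iV''(\xi_i)b_i^2,\qquad V''\ge cn.$$
Its use for local estimates on log-gases goes back to Bourgade, Erdős and Yau [6]. We need three standard inequalities under $\mathbb Q$.

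- (Brascamp–Lieb [8].) For $a\in\mathbb R^N$, $\operatorname{Var}(a\cdot\xi)\le\mathbb E\sup_b\,(a\cdot b)^2/\mathcal H_\xi(b)$.
- (Bakry–Émery [1].) If $F=\sum_if(\xi_i)$, then $\mathbb Ee^{F-\mathbb EF}\le\exp(C\|f'\|_\infty^2)$.
- (Borell [5].) If $\mathbb Q(|a\cdot\xi|\le A)\ge3/4$, then $\mathbb E(a\cdot\xi)^2\le CA^2$.

We combine the first of these with the following deterministic bound.

**Lemma 3.1.** Let $\xi$ be strictly decreasing and $B=\{j:|j-i|<2^{m_0}\}$. For every vector $b$,
$$\Big(\frac1{|B|}\sum_{j\in B}|b_j-b_i|\Big)^2\le4\sum_{m=1}^{m_0}\frac{(\xi_{i-2^m}-\xi_{i+2^m})^2}{4^m}\ \sum_{\substack{j,j'\in B\\ j<j'}}\frac{(b_j-b_{j'})^2}{(\xi_j-\xi_{j'})^2}.$$

*Proof.* Let $J_0=\{i\}$ and $J_m=\{j:2^{m-1}\le|j-i|<2^m\}$, so that $|J_m|=2^m$. Let $M_m$ be the average of $|b_j-b_i|$ over $J_m$. Then $M_0=0$, and
$$|M_m-M_{m-1}|\le2^{1-m}(\xi_{i-2^m}-\xi_{i+2^m})\Big(\sum_{J_m\times J_{m-1}}\frac{(b_j-b_{j'})^2}{(\xi_j-\xi_{j'})^2}\Big)^{1/2}.$$
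The average over $B$ is at most $\sum_m|M_m-M_{m-1}|$. Apply the Cauchy–Schwarz inequality to this sum. ∎

**Potential theory.** Douglas' formula reads
$$\mathcal E(g)=\frac1{16\pi^2}\iint_{[-\pi,\pi]^2}\frac{(g(\theta)-g(\theta'))^2}{\sin^2\frac12(\theta-\theta')}\,d\theta\,d\theta'.\tag{3.4}$$
In the variable $\tan(\theta/2)$, the kernel $K$ is the Green function of the right half plane. Classical balayage [12, Part 1, Chapter X] therefore gives the following. Let $E\subset(0,\pi)$ be a finite union of nondegenerate compact intervals, and let $\mu\ge0$ have a bounded density. Then there is a measure $\mu^E\ge0$ on $E$ such that
$$\|\mu^E\|\le\|\mu\|,\qquad K\mu^E\le K\mu\ \text{ on }(0,\pi),\qquad K\mu^E=K\mu\ \text{ on }E.\tag{3.5}$$

## 4. Law of the sticking eigenvalues

By the invariance of CCA, we may assume that the data matrices $X$ ($p\times n$) and $Y$ ($q\times n$) have standard Gaussian entries. We may also assume that their $a$-th rows have correlation $\sqrt{r_a}$ for $a\le k$, and that all other pairs of rows are independent. Let $Y_1$ consist of the first $k$ rows of $Y$, and $Y_2$ of the others. Let $P$ be the projection onto the row space of $X$.

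Apply the Gram–Schmidt procedure to the rows of $Y$. Call the result $O$, and its first $k$ rows $O_1$. The matrix $M=OPO'$ has eigenvalues $\lambda_1,\dots,\lambda_q$, and its upper left corner is $T=O_1PO_1'$. Write $M=H'\Lambda H$, giving the eigenvectors independent random signs. Then $T=U'\Lambda U$, where $U$ consists of the first $k$ columns of $H$.

Let $\Lambda_o$ be the diagonal matrix of the outliers and $U_o$ the first $k_0$ rows of $U$. Write the other rows as $\hat U(I-U_o'U_o)^{1/2}$, where $\hat U$ is an $N\times k$ orthonormal frame. With $\hat T=\hat U'\operatorname{diag}(\xi)\hat U$, we have
$$T=U_o'\Lambda_oU_o+(I-U_o'U_o)^{1/2}\,\hat T\,(I-U_o'U_o)^{1/2}.\tag{4.1}$$

By (3.1), the map $z\mapsto z+1/s(z)$ is strictly decreasing on $(d_+,\infty)$. Denote its inverse by $z(\tau)$. Finally, put
$$\mathcal G=\Big\{\xi:\ \xi_1\le d_++\delta_0,\ \sup_x|\nu((x,1))|\le n^{1/4}\Big\}.$$

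**Lemma 4.1.** In the finite rank model, $\mathbb P(\mathcal G)\to1$ and $\hat T=\operatorname{diag}\big(\gamma_a+1/s(\gamma_a)\big)_{a\le k}+o_p(1)$.

**Lemma 4.2.** Let $\mathfrak p_\xi$ be the density of $\hat U'\operatorname{diag}(\xi)\hat U$ when $\hat U$ is uniformly distributed. Let $A$ be symmetric, with eigenvalues $\tau_a$ such that $|z(\tau_a)-\gamma_a|\le\delta_0$. Uniformly in such $A$ and in $\xi\in\mathcal G$,
$$\mathfrak p_\xi(A)=(1+o(1))\,C_n(A)\prod_{a=1}^k\prod_{i=1}^N\big(z(\tau_a)-\xi_i\big)^{-1/2},$$
where $C_n(A)>0$ does not depend on $\xi$.

*Proof of Theorem 1.4.* Given $(P,O_1)$, the other rows of $O$ form a uniform frame orthogonal to $O_1$. Two pairs $(P,O_1)$ with the same $T$ differ by an orthogonal transformation of $\mathbb R^n$, because $PO_1'$ and $(I-P)O_1'$ have Gram matrices $T$ and $I-T$. So the conditional law of $M$ given $T$ does not depend on $r_1,\dots,r_k$. The likelihood ratio of $(\Lambda,U)$ against independence is therefore a function of $T$. By (4.1), it is a function of $\mathcal Z=(\Lambda_o,U_o,\hat T)$.

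Consequently, the conditional law of $\xi$ given $\mathcal Z$ can be computed under independence. There $\Lambda$ has the density (1.1) with $q$ particles, $\hat U$ is uniform, and $\Lambda,U_o,\hat U$ are independent. So the conditional law has $\mathbb Q$-density proportional to
$$\mathbf 1(\xi_1<\lambda_{k_0})\ \mathfrak p_\xi(\hat T)\prod_{a\le k_0}\prod_i(\lambda_a-\xi_i),$$
where $\lambda_0=1$.

Let $\tau_a$ be the eigenvalues of $\hat T$, and define
$$f_{\mathcal Z}(x)=\sum_{a\le k_0}\log(\lambda_a-x)-\frac12\sum_{a\le k}\log(z(\tau_a)-x)\qquad(x\le d_++\delta_0),$$
continued as a constant to the right. By (1.3) and Lemma 4.1, $\|f_{\mathcal Z}'-f'\|_\infty\to0$ and the conditional probability of $\mathcal G$ tends to one, both in probability. By Lemma 4.2, the conditional law of $\xi$ is then within $o_p(1)$ of $\mathbb Q^{f_{\mathcal Z}}(\,\cdot\mid\mathcal G)$ in total variation.

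It remains to apply the Bakry–Émery bound with $\mathcal Z$ fixed. Under $\mathbb Q$, the centered sums $\sum f_{\mathcal Z}(\xi_i)$ and $\sum f(\xi_i)$ have bounded exponential moments and differ by $o_p(1)$. Since $\mathbb Q(\mathcal G)\to1$, the measure $\mathbb Q^{f_{\mathcal Z}}(\,\cdot\mid\mathcal G)$ is within $o(1)$ of $\mathbb Q^f$. ∎

## 5. Subsets of the sticking eigenvalues

We bound the power from above by moving the unobserved eigenvalues, and from below by constructing a linear statistic of the observed ones. Both steps take place on the scale $\eta=n^{-1+\varepsilon}$, where $\varepsilon\in(0,\frac14)$ is fixed. Let $\Omega$ be the event (1.2) with $\varepsilon/10$ in place of $\varepsilon$.

**Definition 5.1.** A sequence $u=u_n$ of smooth odd periodic functions is *admissible* if it has the following properties.

- The quantities $\|u\|_\infty$ and $\mathcal E(u)$ are bounded.
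- Each derivative of $u$ is bounded, uniformly in $n$, on a fixed neighborhood of $\{0,\pi\}$.
- For some measures $\mathfrak m\ge0$ on $[0,\pi]$ of bounded mass,
$$|u^{(j)}(\theta)|\le\int\frac{\mathfrak m(d\theta')}{(\eta+|\theta-\theta'|)^j},\qquad j=1,2,3,\quad0\le\theta\le\pi.\tag{5.1}$$

The admissible sequences form a vector space that contains $\psi$ and is stable under multiplication by a fixed smooth even function. For such $u=\sum u_l\sin l\theta$, define on $[d_-,d_+]$
$$\tilde u(x(\theta))=\sum_lu_l\cos l\theta,\qquad v_u(x(\theta))=-\frac{u(\theta)}{\pi N\rho(x(\theta))}.$$
Extend $\tilde u$ by constants. Since $u(\theta)/\sin\theta$ is a smooth function of $\cos\theta$, we can extend $v_u$ by its cubic Taylor polynomials at $d_\pm$, multiplied by a fixed cutoff supported in $(0,1)$. Then $nv_u$ is bounded and satisfies (5.1) in the variable $x$. In particular $\|v_u'\|_\infty\le Cn^{-\varepsilon}$, so
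$$\Psi_u(\xi)=\big(\xi_i+v_u(\xi_i)\big)_{i\le N}$$
is a diffeomorphism of the set of ordered configurations. Let $\mathbb Q_u$ be the law of $\Psi_u^{-1}(\xi)$ under $\mathbb Q$, and put
$$Z(u)=\int\tilde u\,d\nu+\frac N2\int\Big(v_u'-\frac{1-2x}{x(1-x)}v_u\Big)\rho\,dx.$$
This expression is linear in $u$ and does not involve $\varepsilon$.

**Lemma 5.2.** If $u$ is admissible, then uniformly on $\Omega$,
$$\log\frac{d\mathbb Q_u}{d\mathbb Q}=Z(u)-\frac12\mathcal E(u)+o(1).\tag{5.2}$$
Under $\mathbb Q$, finitely many such variables $Z(u)$ are jointly asymptotically centered Gaussian, with covariance $\mathcal E(\cdot,\cdot)$.

**Lemma 5.3.** Let $S=S_n$ be arbitrary and let $\varkappa>0$. There exist $\varepsilon$, admissible sequences $u$ and $g$, and affine functions $W$ of $\xi_S$, such that for large $n$:

(i) on $\Omega$, we have $v_u(\xi_i)=0$ for all $i\in S$;

(ii) $\|g-g_S\|_{\mathcal E}+\|\psi-u-g_S\|_{\mathcal E}\le\varkappa$;

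(iii) under $\mathbb Q$, we have $Z(g)=W+\Delta+o_p(1)$ with $\mathbb E\Delta^2\le\varkappa$.

*Proof of Theorem 1.5.* It suffices to treat an arbitrary sequence $S_n$. Passing to subsequences, we assume that $\sigma_S\to\sigma$ and that the energies appearing below converge. By Theorem 1.4, we may replace $\mathbb P$ by $\mathbb Q^f$.

Since $\gamma_a-x(\theta)=\sqrt{\vartheta\varpi}\,t_a^{-1}|1-t_ae^{\mathrm i\theta}|^2$, the function $f-\tilde\psi$ is constant on $[d_-,d_+]$. By rigidity, $\sum f(\xi_i)$ equals $Z(\psi)+o_p(1)$ plus a deterministic number. Lemma 5.2 and the Bakry–Émery bound identify the normalizing constant, and we obtain
$$\log\frac{d\mathbb Q^f}{d\mathbb Q}=Z(\psi)-\frac12\mathcal E(\psi)+o_p(1).\tag{5.3}$$

*Upper bound.* By Lemma 5.3(i), the map $\Psi_u^{-1}$ leaves $\xi_S$ unchanged on $\Omega$. A test based on $\xi_S$ that has level $\alpha$ under $\mathbb Q$ thus has level $\alpha+o(1)$ under $\mathbb Q_u$. By (5.2), (5.3) and Le Cam's third lemma, the limit law of $\log(d\mathbb Q^f/d\mathbb Q_u)$ under $\mathbb Q_u$ is
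$$\mathcal N\big(-\tfrac12\mathcal E(\psi-u),\ \mathcal E(\psi-u)\big).$$
The Neyman–Pearson lemma and Lemma 5.3(ii) give $\limsup\beta_S(\alpha)\le\Phi(\Phi^{-1}(\alpha)+\sigma+\varkappa)$. Now let $\varkappa\to0$. If $\sigma=0$, this proves all the assertions.

*Lower bound.* Suppose that $\sigma>0$. Let $\varkappa\to0$ in Lemma 5.3 and use a diagonal argument. We get affine functions $W$ of $\xi_S$ such that $(W,Z(\psi))$ has a centered Gaussian limit under $\mathbb Q$. By (1.5), the limiting variance of $W$ and the limiting covariance both equal $\sigma^2$. By (5.3), $W\Rightarrow\mathcal N(\sigma^2,\sigma^2)$ under $\mathbb Q^f$. Rejecting for large $W$ therefore attains the stated power.

Finally, $d_{\rm TV}(\mathbb P_S,\mathbb Q_S)=\sup_\alpha(\beta_S(\alpha)-\alpha)$, and the convergence of the monotone functions $\beta_S$ is uniform in $\alpha$. ∎

## 6. Proofs of Lemmas 4.1 and 4.2

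### 6.1. Proof of Lemma 4.1

The compression of $P$ to the row space of $Y_2$ is a null CCA matrix with parameters $(p,q-k,n)$. By interlacing, its eigenvalue counting function differs from that of $\xi$ by $O(1)$. Changing the parameters by $O(1)$ also changes $N\int_x^1\rho$ by $O(1)$. Hence Theorem 1.3 and (1.3) give $\mathbb P(\mathcal G)\to1$.

The $a$-th row of $Y$ is $\sqrt{r_a}$ times a row of $X$ plus independent Gaussian noise. The law of large numbers gives
$$T=\operatorname{diag}(h_1(r_a))+o_p(1).\tag{6.1}$$

To find $U_o$, we use a Schur complement, as in [2, 9]. Fix a large real $z=\gamma(w)$, and put
$$B=P-z,\qquad R=Y'(YBY')^{-1}Y,\qquad R_2=Y_2'(Y_2BY_2')^{-1}Y_2.$$
Then $U'(\Lambda-z)^{-1}U=O_1RO_1'$, and block inversion gives
$$R=R_2+(I-R_2B)O_1'\big[O_1(B-BR_2B)O_1'\big]^{-1}O_1(I-BR_2).\tag{6.2}$$

Given $(X,Y_1)$, the law of the bounded matrix $R_2$ is invariant under conjugation by the orthogonal matrices commuting with $P$. In bilinear forms with bounded vectors determined by $(X,Y_1)$, we may therefore replace $R_2$, up to $o_p(1)$, by
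$$\frac{\operatorname{tr}PR_2}{p}\,P+\frac{\operatorname{tr}(I-P)R_2}{n-p}\,(I-P).$$
By Wachter's theorem, $n^{-1}\operatorname{tr}R_2=c_2s(z)+o_p(1)$ and $n^{-1}\operatorname{tr}PR_2=c_2(1+zs(z))+o_p(1)$. By (3.1), the last matrix is thus $(P-\omega)^{-1}+o_p(1)$, where $\omega=(1-c_1)h_2(w)/c_2$.

Insert this into (6.2) and use (6.1). With $g_a=h_1(r_a)/(1-\omega)-(1-h_1(r_a))/\omega$, we find that $U'(\Lambda-z)^{-1}U=\operatorname{diag}(G_a(z))+o_p(1)$, where
$$G_a(z)=\frac1{g_a^{-1}+\omega-z}=\frac{w\,\big(c_2r_a+(1-c_2)w\big)}{(r_a-w)\,h_2(w)\,(\vartheta w-\varpi)}.$$

These are Stieltjes transforms of matrix measures on $[0,1]$, so the measures converge weakly in probability. On $(d_+,\infty)$, the only possible singularity of $G_a$ is a pole at $w=r_a$. Its mass is
$$\pi_a=\frac{\vartheta r_a^2-\varpi}{h_2(r_a)(\vartheta r_a-\varpi)}\quad(a\le k_0),\qquad\pi_a=0\quad(a>k_0).$$
Together with (1.3), this gives $U_o'U_o=\operatorname{diag}(\pi_a)+o_p(1)$ and $U_o'\Lambda_oU_o=\operatorname{diag}(\pi_a\gamma_a)+o_p(1)$.

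Now apply (3.1) with $w=r_a$ for $a\le k_0$, and with $w=r_c^2/r_a$ for $a>k_0$. In both cases,
$$1-\pi_a=-s(\gamma(r_a))\,\big(\gamma(r_a)-h_1(r_a)\big),$$
which stays away from zero because $r_a<1$. By (4.1), $\hat T$ is asymptotically diagonal, with entries
$$\frac{h_1(r_a)-\pi_a\gamma_a}{1-\pi_a}=\gamma_a+\frac1{s(\gamma_a)}+o(1).\qquad∎$$

### 6.2. Proof of Lemma 4.2

We use a Gaussian tilt, as Guionnet and Maïda [13] did for spherical integrals. By invariance, assume that $A=\operatorname{diag}(\tau_a)$, and write $z_a=z(\tau_a)$. For an $N\times k$ matrix $G$, put
$$\Gamma=\big(G'G,\ G'\operatorname{diag}(\xi)G\big).$$
If $G$ is standard Gaussian, then $G(G'G)^{-1/2}$ is uniform and independent of $G'G$. The density of $\Gamma$ at $(NI,NA)$ is then $\mathfrak p_\xi(A)$ times a factor depending only on $N$ and $k$.

Now give the entry $G_{ia}$ the variance $(z_a-\tau_a)/(z_a-\xi_i)$. The resulting likelihood ratio is $\prod_{a,i}(z_a-\xi_i)^{1/2}$ times a function of $\Gamma$ and $A$. So the new density of $\Gamma$ at $(NI,NA)$ is
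$$C_n'(A)\,\mathfrak p_\xi(A)\prod_{a,i}(z_a-\xi_i)^{1/2}.\tag{6.3}$$

Under the new law, $\Gamma$ is a sum of $N$ independent terms with bounded moments. Since $z_a-\tau_a=-1/s(z_a)$ and $\xi\in\mathcal G$, its mean is $(NI,NA)+O(n^{1/4})$. Its covariance divided by $N$ equals, up to $o(1)$, a nondegenerate matrix that does not depend on $\xi$. Its characteristic function at a pair $\Theta=(\Theta_1,\Theta_2)$ of symmetric matrices has modulus at most
$$\prod_i\big(1+c\|\Theta_1+\xi_i\Theta_2\|^2\big)^{-1/4}\le\big(1+c'\|\Theta\|^2\big)^{-c'N}.$$
Here we used that there are $cN$ disjoint pairs of eigenvalues whose members are at least $c$ apart.

The central limit theorem and dominated convergence in the Fourier inversion formula show that (6.3) is $1+o(1)$ times a positive quantity independent of $\xi$. All bounds are uniform, so the lemma follows. ∎

## 7. Proofs of Lemmas 5.2 and 5.3

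### 7.1. Proof of Lemma 5.2

We use the change of variables method of Johansson [16]. See [3] for its transport form and [4] for mesoscopic central limit theorems. Write $v=v_u$. By (1.1), the left side of (5.2) equals
$$\frac12\iint\log(1+Dv)\,d\hat\nu\,d\hat\nu+\frac12\int\log(1+v')\,d\hat\nu-\int\big(V(x+v)-V(x)\big)\,d\hat\nu.\tag{7.1}$$

*Error bounds.* Admissibility gives
$$\|v\|_\infty\le\frac Cn,\qquad\|v'\|_1\le\frac{C\log n}n,\qquad\|v'\|_\infty+\|v''\|_1+\eta\|v'''\|_1\le Cn^{-\varepsilon}.$$
Since $Dv(x,y)=\int_0^1v'(tx+(1-t)y)\,dt$, we have $\int|\partial_xDv|\,dx\le\|v''\|_1$. On the line $x-y=h$, the $L^1$ norm of $\partial_x\partial_yDv$ is at most $\min(\|v'''\|_1,\|v''\|_1/|h|)$. Hence $\|\partial_x\partial_yDv\|_1\le Cn^{-\varepsilon}\log n$. Averaging (5.1) over intervals also gives
$$\sup_x|Dv(x,y)|\le\frac{C\log n}n\int\frac{\mathfrak m(dx')}{\eta+|y-x'|}.$$
On $\Omega$, the integral of the right side against $(\hat\nu+N\rho)(dy)$ is $O(\log^2n)$.

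Now use (3.3) with $\varepsilon/10$. On $\Omega$, each of the quantities
$$\iint Dv\,d\nu\,d\nu,\qquad\iint(Dv)^2\,\nu(dx)\,(\hat\nu+N\rho)(dy),\qquad\int v'\,d\nu,\qquad\int v'^2\,d\hat\nu$$
is $O(n^{-\varepsilon/2})$. So are $\int(V-V_0)'v\,d\nu$ and $\int V''v^2\,d\nu$.

*Expansion.* Use $\log(1+t)=t-\frac12t^2(1+O(|t|))$ in (7.1), and cancel the leading deterministic terms by (3.2). We obtain
$$\int\Xi v\,d\nu+\frac N2\int\Big(v'-\frac{1-2x}{x(1-x)}v\Big)\rho-\frac{1+o(1)}2\,\mathcal A+o(1),$$
where
$$\Xi v(x)=N\int Dv(x,y)\rho(y)\,dy-V_0'(x)v(x),\qquad\mathcal A=\frac{N^2}2\iint(Dv)^2\rho\rho+N\int V_0''v^2\rho.$$

On $[d_-,d_+]$, formula (3.2) gives
$$\Xi v(x(\theta))=\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{u(\theta')\sin\theta'}{\cos\theta-\cos\theta'}\,d\theta'=\tilde u(x(\theta)).$$
Near $d_\pm$, the function $\Xi v$ has a bounded derivative. By rigidity, $\int\Xi v\,d\nu=\int\tilde u\,d\nu+o(1)$ on $\Omega$.

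Next, $v(x)\partial_xDv+v(y)\partial_yDv=D(vv')-(Dv)^2$. Applying (3.2) to $vv'$, we get
$$\mathcal A=-N\int v\,(\Xi v)'\rho\,dx=\frac1\pi\int_0^\pi u(\theta)\sum_llu_l\sin l\theta\,d\theta=\mathcal E(u).$$
This proves (5.2).

*Normality.* For fixed real $t$, the map $\Psi_{tu}^{-1}$ moves each coordinate by $O(1/n)$. Theorem 1.3 with exponent $\varepsilon/20$ therefore gives $\mathbb Q_{tu}(\Omega)\to1$. By (5.2),
$$\mathbb E_{\mathbb Q}\big[e^{tZ(u)}\mathbf 1_\Omega\big]=e^{t^2\mathcal E(u)/2+o(1)}.$$
This proves asymptotic normality. The joint statement follows by linearity. ∎

### 7.2. Proof of Lemma 5.3

We need the following bound, which is proved in the Appendix.

**Lemma 7.1.** Fix $\delta'>0$. For $\delta'N\le i\le(1-\delta')N$ and $1\le l\le\delta'N/2$,
$$n^2\,\mathbb E_{\mathbb Q}(\xi_{i-l}-\xi_{i+l})^2\le C\big(l^2+(\log n)^{1/3}\big).$$

Fix a small $\delta>0$. Below, $C$ depends on neither $\delta$ nor $\varepsilon$, while $C_\delta$ may depend on $\delta$ but not on $\varepsilon$.

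*Step 1: construction of $u$ and $g$.* We have $\psi=K\mu_0$, where $\mu_0=\frac1\pi\sum_ll\psi_l\sin l\theta$ satisfies $|\mu_0|\le C\sin\theta$. Let
$$S_\delta=\{i\in S:\delta\le\theta_i\le\pi-\delta\},\qquad E=\bigcup_{i\in S_\delta}[\theta_i-2\eta,\theta_i+2\eta].$$
Apply (3.5) to the positive and negative parts of $\mu_0$, and use $K\sin=\pi\sin$. We obtain a signed measure $\mu$ on $E$ with
$$\|\mu\|\le C,\qquad K|\mu|\le C\sin\theta,\qquad K\mu=\psi\ \text{ on }E.\tag{7.2}$$
If $E$ is empty, we take $\mu=0$. Put $\tau^2=\mathcal E(K\mu)=\int\psi\,d\mu\le C$.

Let $\phi$ be a fixed smooth even probability density, rescaled to have support $[-\eta,\eta]$. Let $\zeta$ be a smooth even cutoff that equals $1$ within $2\delta$ of $\{0,\pi\}$, vanishes beyond distance $3\delta$, and satisfies $|\zeta'|\le C/\delta$. Define
$$\mu_\eta=\mu*\phi,\qquad g=K\mu_\eta,\qquad G=(\psi-K\mu)*\phi,\qquad u=(1-\zeta)G.$$

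The $j$-th derivative of $\log|\cdot|*\phi$ is $O((\eta+|\cdot|)^{-j})$, and convolution with $\phi$ does not increase the energy. So $g$ and $u$ are admissible, and
$$\mathcal E(g)\le\tau^2,\qquad\int\psi\mu_\eta=\tau^2+o(1).\tag{7.3}$$
The function $u$ vanishes within $\eta$ of each $\theta_i$ with $i\in S_\delta$, and within $2\delta$ of $\{0,\pi\}$. This proves (i). It also shows that $u=0$ on $E_S$.

*Step 2: cost of the cutoff.* By (3.4),
$$\mathcal E(\zeta G)=\mathcal E(G,\zeta^2G)+\frac1{16\pi^2}\iint G(\theta)G(\theta')\frac{(\zeta(\theta)-\zeta(\theta'))^2}{\sin^2\frac12(\theta-\theta')}\,d\theta\,d\theta'.$$
By (7.2), $G$ is bounded, and $|G|\le C\delta$ on the support of $\zeta$. The first term equals $\int_0^\pi\zeta^2G\cdot\big((\mu_0-\mu)*\phi\big)$, so it is at most $C\delta$. The second is also at most $C\delta$, since the integral without the factors $G$ is bounded uniformly in $\delta$. As $\psi-u-g=\psi-\psi*\phi+\zeta G$, we conclude that
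$$\|\psi-u-g\|_{\mathcal E}\le C\sqrt\delta,\qquad\sigma_S\le\|\psi-u\|_{\mathcal E}\le\tau+C\sqrt\delta.\tag{7.4}$$

*Step 3: moving weights to observed indices.* Put $a_j=n^{-1}\sup_{I_j}|\mu_\eta|$. Choose a maximal subset $S_0\subset S_\delta$ whose elements are at least $n\eta$ apart. Choose $m_0$ with $n\eta\le2^{m_0}\le C_\delta n\eta$, so large that every $j$ with $a_j\ne0$ lies in the block
$$B_i=\{j:|j-i|<2^{m_0}\}$$
for some $i=i(j)\in S_0$. Each index belongs to at most $C_\delta$ blocks.

Let $A_i=|B_i|\max_{j\in B_i}a_j$. Then
$$A_i\le C_\delta\,|\mu|\big([\theta_i-C_\delta\eta,\theta_i+C_\delta\eta]\big),$$
so $\sum_iA_i\le C_\delta$. On this interval $K(\theta_i,\cdot)\ge\frac12\log n$, so (7.2) also gives $A_i\le C_\delta/\log n$. Hence
$$\sum_{i\in S_0}A_i^2\le\frac{C_\delta}{\log n},\qquad m_0\le C\varepsilon\log n.\tag{7.5}$$

By Lemma 3.1 and the Cauchy–Schwarz inequality, for every strictly decreasing $\xi$ and every $b$,
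$$\Big(\sum_ja_j|b_j-b_{i(j)}|\Big)^2\le C_\delta\sum_{i\in S_0}A_i^2\sum_{m\le m_0}\frac{(\xi_{i-2^m}-\xi_{i+2^m})^2}{4^m}\ \sum_{j<j'}\frac{(b_j-b_{j'})^2}{(\xi_j-\xi_{j'})^2},\tag{7.6}$$
where the last sum runs over indices in $\bigcup_iB_i$.

*Step 4: proof of (ii).* Use (7.6) with $\xi_j=-j$, and let $b_j$ be the average of $|g_S-\psi|$ over $I_j$. Then $b_i=0$ for $i\in S$. By Jensen's inequality and (3.4), the last sum in (7.6) is at most $C_\delta\mathcal E(g_S-\psi)\le C_\delta$. So (7.5) gives
$$\Big|\int(g_S-\psi)\mu_\eta\Big|\le C_\delta\sqrt\varepsilon.$$
Since $\mathcal E(g_S,g)=\int g_S\mu_\eta$, it follows from (7.3) and (7.4) that
$$\mathcal E(g_S-g)=\sigma_S^2+\mathcal E(g)-2\mathcal E(g_S,g)\le C\sqrt\delta+C_\delta\sqrt\varepsilon+o(1).$$
Together with (7.4), this proves (ii) if we choose first $\delta$ and then $\varepsilon$ small enough.

*Step 5: proof of (iii).* We have $\frac{d}{d\theta}\tilde g(x(\theta))=-\pi\mu_\eta(\theta)$, so $|\tilde g'(x_j)|\le C_\delta na_j$. On $\Omega$, between $x_j$ and $\xi_j$,
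$$|\tilde g''|\le C_\delta\eta^{-2}|\mu|([\theta_j-2\eta,\theta_j+2\eta]).$$
These bounds sum over $j$ to at most $C_\delta n/\eta$. They vanish unless $j$ is a bulk index, in which case $|\xi_j-x_j|\le C_\delta n^{-1+\varepsilon/10}$. Taylor's formula therefore gives, on $\Omega$,
$$Z(g)=\text{const}+\sum_j\tilde g'(x_j)\,\xi_j+o(1).$$

Let $\Delta$ be the centered version of $\sum_j\tilde g'(x_j)(\xi_j-\xi_{i(j)})$. Then $Z(g)=W+\Delta+o(1)$ on $\Omega$, where $W=\text{const}+\sum_j\tilde g'(x_j)\xi_{i(j)}$ is affine in $\xi_S$. The Brascamp–Lieb inequality, (7.6), Lemma 7.1 and (7.5) yield
$$\mathbb E\Delta^2\le C_\delta\sum_iA_i^2\sum_{m\le m_0}\frac{n^2\,\mathbb E(\xi_{i-2^m}-\xi_{i+2^m})^2}{4^m}\le C_\delta\,\frac{m_0+(\log n)^{1/3}}{\log n}\le C_\delta\,\varepsilon.$$
Decreasing $\varepsilon$ if necessary proves (iii). ∎

## Appendix. Proof of Lemma 7.1

All probabilities are taken under $\mathbb Q$.

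*A local law in mean square.* We use the loop equation argument of Bourgade, Mody and Pain [7]. Let $z=x_0+\mathrm iy$, where $x_0$ lies in a fixed compact subset of $(d_-,d_+)$ and $C/N\le y\le c$. Put
$$s_N=\frac1N\sum_j\frac1{\xi_j-z},\qquad v(x)=\frac{x(1-x)}{x-z},\qquad\mathcal P=\frac12\iint Dv\,d\hat\nu\,d\hat\nu-\int V_0'v\,d\hat\nu.$$
Direct calculation gives
$$\mathcal P=-\frac{N^2}2z(1-z)s_N^2+\frac N2\big((p-q)(1-z)-(n-p-q)z\big)s_N-\frac N2(N+n-2q).$$
By (3.2), one root of this quadratic in $s_N$ is $s(z)$. At $y=0$ the coefficients are real and the other root is $\bar s$. So the other root has imaginary part at most $-c$ for small $y$. Since $\operatorname{Im}s_N>0$, we get $|\mathcal P|\ge cN^2|s_N-s|$.

Integration by parts in (1.1) gives
$$\mathbb E(\mathcal P+\mathcal P_1)\overline{\mathcal P}=-\mathbb E\sum_jv(\xi_j)\,\partial_j\overline{\mathcal P},\qquad\mathcal P_1=\frac12\int\Big(v'-\frac{1-2x}{x(1-x)}v\Big)d\hat\nu.$$
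Since $\sum_j|\xi_j-z|^{-2}=N\operatorname{Im}s_N/y$, we have
$$|\mathcal P_1|^2+\Big|\sum_jv(\xi_j)\,\partial_j\overline{\mathcal P}\Big|\le CN^2y^{-2}(1+|s_N|)^2.$$
Thus $\mathbb E|s_N-s|^2\le C(Ny)^{-2}(1+\mathbb E|s_N-s|^2)$, and so $\mathbb E|s_N-s|^2\le C(Ny)^{-2}$.

*Counts in fixed intervals.* The function $\frac{y}{t^2+y^2}-\frac{2y}{t^2+16y^2}$ is at most $1/y$, and it is negative for $|t|>4y$. Therefore
$$\frac{\#\{j:|\xi_j-x_0|\le4y\}}{Ny}\ge\operatorname{Im}s_N(x_0+\mathrm iy)-\frac12\operatorname{Im}s_N(x_0+4\mathrm iy).$$
With $s$ in place of $s_N$, the right side is at least $c$. So a bulk interval of length $L/n$, where $C\le L\le cn$, contains at least $cL$ eigenvalues with probability at least $1-CL^{-2}$.

*Passing to a fixed index.* Put $D=n\sqrt{\operatorname{Var}\xi_i}$. We claim that
$$n^2\,\mathbb E(\xi_{i-l}-\xi_{i+l})^2\le C(l^2+D^{2/3}).\tag{A.1}$$
Rigidity gives $D\le n^{1/10}$, shows that $\mathbb E\xi_i$ lies in the bulk, and proves (A.1) for $l\ge n^{1/10}$.

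For smaller $l$, take $L=C_1(l+D^{1/3})$. Cover the window $|x-\mathbb E\xi_i|\le(4D+2L)/n$ by $O(1+D/L)$ consecutive intervals of length $L/n$. If $C_1$ is large, all of them contain at least $l$ eigenvalues with probability at least $7/8$. Also, $n|\xi_i-\mathbb E\xi_i|\le4D$ with probability at least $15/16$. When both events occur, $\xi_{i-l}-\xi_{i+l}\le3L/n$. Borell's inequality gives (A.1).

It remains to bound $D$. Take a block $B$ as in Lemma 3.1, with $2^{m_0}$ of order $n$ and at most $\delta'N/2$. Since $V''\ge cn$,
$$|b_i|\le\frac1{|B|}\sum_{j\in B}|b_j-b_i|+\frac Cn\,\mathcal H_\xi(b)^{1/2}.$$
The Brascamp–Lieb inequality, Lemma 3.1 and (A.1) now give $D^2\le C(\log n+D^{2/3})$. Hence $D^2\le C\log n$, and (A.1) proves the lemma. ∎
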